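# Exact Posterior Contraction Rates for Bayesian Mixtures of Network Response Regressions with Many Nodes and Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Guha and Guhaniyogi (2021) cluster subjects with a Bayesian mixture of regressions whose response is an undirected network. For $p=n^\theta$ nodes, polylogarithmic rank and number of clusters, and summable node effects, they prove posterior contraction at rate $n^{-(1-\theta)/2}$ up to logarithms, provided $\theta<1$. This article determines, up to constants, the worst-case contraction rate of the same posterior under the same summability condition. The result covers every $\theta>0$ and up to $\sqrt n$ clusters. For $\theta\ge1/2$ and $H$ clusters, the rate is, apart from explicit logarithms, $n^{-1/4}$ when $H\le n^{1/3}$, $(H/n)^{3/8}$ when $n^{1/3}\le H\le n^{3/7}$, and $n^{-3/14}$ thereafter. A Dirichlet process version attains these rates without knowing $H$, which may be infinite. The minimax rate is $n^{-1/4}$ in all three regimes, and a prior on a finite net attains it.

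**Keywords:** Bayesian mixture modeling, Minimax rate, Moment tensors, Network response regression, Posterior contraction, Spike and slab prior.

## 1 Introduction

Studies of brain connectivity record one network per subject along with scalar traits, and the association between the two may differ across subgroups. Guha and Guhaniyogi (2021), henceforth GG, model such data by a mixture of $H$ regressions. Each component has a rank $R$ coefficient matrix, built from latent vectors attached to the $p$ nodes.

Theorem 3.1 of GG gives posterior contraction at a rate $\epsilon_n$ under five conditions. Condition (v) bounds the sum of the norms of the true latent vectors. Conditions (i)–(iv) force $HRp\log(np)=o(n\epsilon_n^2)$. Every node is thus charged in every cluster, and nothing follows once $Hp\ge n$.

We keep condition (v), discard (i)–(iv), and find the exact rate. For polynomially large $p\ge\sqrt n$ and polylogarithmic $R$, the Hellinger rates are as follows, up to logarithms.

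| | $H\le n^{1/3}$ | $n^{1/3}\le H\le n^{3/7}$ | $n^{3/7}\le H\le n^{1/2}$ |
|---|---|---|---|
| Bound of GG | $(Hp/n)^{1/2}$ | $(Hp/n)^{1/2}$ | $(Hp/n)^{1/2}$ |
| Exact rate of the same posterior | $n^{-1/4}$ | $(H/n)^{3/8}$ | $n^{-3/14}$ |
| Minimax rate | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |

The upper bound rests on an approximation specific to mixtures. Keeping the $s$ largest nodes of each component leaves a squared error of order $1/s$. If the nodes are sampled instead, independently across components, this error averages out and only a squared bias of order $s^{-3}$ remains. The lower bound shows that no mixture with substantially fewer active nodes does as well.

Among related works, Doss et al. (2023) obtain the minimax Hellinger rate $(d/n)^{1/2}$ for Gaussian mixtures in $\mathbb R^d$ with boundedly many bounded centers. Ohn and Lin (2023) study posteriors with a growing number of components. For mixtures of low-rank regressions with fixed order and rank, Huang and Kang (2026) prove contraction at rate $(d_n\log n/n)^{1/2}$, where $d_n$ counts all parameters. Yao et al. (2022) allow the dimension to exceed $n$ and the number of clusters to grow. They assume exactly sparse, separated centers and estimate the matrix of means. The preprint arXiv:2612.08610 also obtains rates governed by the sparsity of finitely many true means. For a single Gaussian mean in an $\ell_1$ ball, the exponent $1/4$ is due to Donoho and Johnstone (1994). We know of no earlier result giving the exact posterior rate, or the independence of the minimax rate from $H$, for mixtures over such a ball.

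Several of our tools are borrowed. Approximation by sampling is Maurey's method (Pisier, 1981), and a stratified form appears in Makovoz (1996). The comparison of Gaussian mixtures through moments follows Wu and Yang (2020), Bandeira et al. (2020) and Doss et al. (2023). Sieves, tests and priors on nets are used as in Ghosal et al. (2000). Small prior mass is converted into a posterior lower bound as in Castillo (2008).

Section 2 sets out the model and priors, Section 3 states the results, and Section 4 lists what remains open. All proofs are in Appendix A.

## 2 Mixtures of Network Response Regressions: Model and Prior Formulation

### 2.1 Notations and Framework

We work in the setting of Section 3 of GG, with one predictor and unit error variance. Let $n\ge8$, $p\ge2$ and $q=p(p-1)/2$. For $U\in\mathbb R^{p\times R}$ with rows $u_1,\dots,u_p$, put
$$\beta(U)=(u_j'u_k)_{j<k}\in\mathbb R^q .$$
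The *size* $s(U)$ is the number of nonzero rows. A mixing distribution $G$ on $\mathbb R^q$ defines the conditional density
$$f_G(y\mid x)=\int\phi(y-x\beta)\,dG(\beta),$$
where $\phi$ is the $N(0,I_q)$ density. The predictor has a fixed unknown law $\nu\neq\delta_0$ on $[-1,1]$. Fix $x_0>0$ with $\nu_0:=\nu(|x|\ge x_0)>0$.

Condition (v) of GG, taken uniformly over the components as in their proof, places each true latent matrix in
$$\mathcal U_R=\Big\{U\in\mathbb R^{p\times R}:\ \sum_{k=1}^p\|u_k\|\le L\Big\}$$
for a fixed $L>0$. On this set $\|\beta(U)\|\le\|\beta(U)\|_1\le L^2$. Let $\mathcal G_{H,R}$ consist of the distributions on $\beta(\mathcal U_R)$ with at most $H$ atoms, where $H=\infty$ allows all distributions. Every $\mathcal G_{H,R}$ lies in $\mathcal G_{\infty,p}$. No separation or minimum weight is assumed.

### 2.2 Prior Distributions

The random mixing distribution is $G=\sum_h\omega_h\delta_{\beta(U_h)}$, with the $U_h$ independent of each other and of the weights. Given $\zeta_h\sim Beta(1,b)$, the rows of $U_h$ are independent with law $(1-\zeta_h)\delta_0+\zeta_hN(0,I_R)$. For a fixed $\alpha>0$ we consider two priors.

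* The **finite prior** $\Pi_F$ has $H$ components, $Dirichlet(\alpha,\dots,\alpha)$ weights and $b=1$. This is the prior of Theorem 3.1 of GG, who leave the Dirichlet parameters unspecified.
* The **Dirichlet process prior** $\Pi_{DP}$ has infinitely many components, with stick-breaking weights built from independent $Beta(1,\alpha)$ variables, and $b=p^2n^R$. It does not involve $H$. Taking $b$ large follows Castillo and van der Vaart (2012).

## 3 Convergence Rate for Predictive Densities

The data $\mathcal Y_n=\{(x_i,y_i)\}_{i=1}^n$ are independent, with $x_i\sim\nu$ and $y_i\mid x_i\sim f_T=f_{G_T}$. We write $P_T$ and $E_T$ for probability and expectation under this law. The loss is the integrated Hellinger distance, given by
$$\mathcal D^2(f,f_T)=\iint\big(\sqrt{f(y\mid x)}-\sqrt{f_T(y\mid x)}\big)^2dy\,\nu(dx).$$
Positive constants $c,C,C_0,\dots$ depend only on $L,\alpha,\nu$, and on $\kappa$ where it appears.

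### 3.1 Framework and Main Results

Put $\Lambda=R\log n+\log p$ and $\Delta=\Lambda/n$. The squared rate is
$$r_H=\min\Big\{Hp\Delta,\ \ (p\Delta)^{1/2},\ \ \max\big\{\Delta^{1/2},(H\Delta)^{3/4}\big\},\ \ \Delta^{3/7}\Big\}.\tag{1}$$
The first entry corresponds to the bound of GG.

**Theorem 3.1.** *Fix $\kappa\in(0,1)$, and let $n^\kappa\le p\le n^{1/\kappa}$ and $R\le(\log n)^{1/\kappa}$. Let either $\Pi=\Pi_F$ and $H\le\sqrt n$, or $\Pi=\Pi_{DP}$ and $1\le H\le\infty$. For all large $n$:*

*(a) Every $G_T\in\mathcal G_{H,R}$ satisfies*
$$E_T\,\Pi\{\mathcal D^2(f,f_T)>Cr_H\mid\mathcal Y_n\}\le6e^{-nr_H}.$$

*(b) Some $G_T\in\mathcal G_{H,1}\subset\mathcal G_{H,R}$ satisfies*
$$E_T\,\Pi\{\mathcal D^2(f,f_T)\le cr_H\mid\mathcal Y_n\}\le2e^{-cnr_H}.$$

The worst-case rate is therefore $\sqrt{r_H}$, logarithms included. Part (a) follows from a bound that needs no growth conditions.

**Theorem 3.2.** *Let $p,R,H$ be arbitrary, $G_T\in\mathcal G_{H,R}$ and $t\ge r_H$. Then*
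$$E_T\,\Pi\{\mathcal D^2(f,f_T)>C\bar t\mid\mathcal Y_n\}\le6e^{-nt}$$
*in each of the following cases:*

1. *$\Pi=\Pi_{DP}$ and $\bar t=t$;*
2. *$\Pi=\Pi_F$ and $\bar t=t+Hp\Delta$;*
3. *$\Pi=\Pi_F$ and $\bar t=t\Lambda/(R\log s_0)+Hs_0\Delta$, for any $s_0$ with $C_0\Lambda^2\le s_0\le n$.*

Case 2 contains Theorem 3.1 of GG, up to the constant multiplying $\epsilon_n$. Indeed, their condition (iii) gives $C_n^2\ge n\epsilon_n^2$ for their truncation level $C_n$ and large $n$. Their conditions (i), (ii) and (iv) then give $Hp\Delta=o(\epsilon_n^2)$. It remains to take $t=2\epsilon_n^2$ and apply Markov's inequality.

Next, let $\mathcal R=\inf_{\hat f}\sup_{G_T\in\mathcal G_{H,R}}E_T\mathcal D^2(\hat f,f_T)$ be the minimax risk.

**Theorem 3.3.** *Let $\log p\le n$ and $t_0=(\log p/n)^{1/2}$.*

*(a) There is a prior $\Pi$, uniform on a finite subset of $\mathcal G_{\infty,p}$ and depending only on $n,p,L$, such that every $G_T\in\mathcal G_{\infty,p}$ satisfies*
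$$E_T\,\Pi\{\mathcal D^2(f,f_T)>Ct_0\mid\mathcal Y_n\}\le6e^{-nt_0}.$$

*(b) If $p\ge n^\kappa$ and $n$ is large, then for all $H$ and $R$,*
$$c\min\{Hp/n,\ n^{-1/2}\}\le\mathcal R\le C\min\{Hp\Delta,\ t_0\}.$$
*If moreover $p\ge n$, then $ct_0\le\mathcal R\le Ct_0$.*

For $p\ge n$, an arbitrary mixture of arbitrary rank is thus no harder to estimate than a single component of rank one. Substituting into (1) gives the following comparison.

**Corollary 3.4.** *In Theorem 3.1, let $p=n^\theta$ and $H=n^\mu$ up to logarithmic factors, with $\theta>0$ and $\mu\ge0$. Up to logarithmic factors, the worst-case contraction rate is $n^{-e_*/2}$, where*
$$e_*=\max\Big\{1-\theta-\mu,\ \ \frac{1-\theta}2,\ \ \min\Big(\frac12,\frac{3(1-\mu)}4\Big),\ \ \frac37\Big\}.$$
*This is the minimax exponent if and only if $\mu\le1/3$ or $\theta+\mu\le1/2$.*

In the regime of Corollary 3.2 of GG, where $H$ and $R$ are polylogarithmic, the exact rate is $(R\log n/n)^{1/4}$ for every $\theta>1/2$. At $\theta=0.9$, for instance, the exponent of $n$ improves from $-0.05$ to $-0.25$.

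## 4 Conclusion and Future Work

With summable node effects, the posterior of GG contracts at a polynomial rate even when the nodes far outnumber the subjects. It is minimax up to logarithms for as many as $n^{1/3}$ clusters. Beyond that point it can lose a power of $n$, because a weak signal common to all clusters is paid for separately in each.

The prior of Theorem 3.3 removes this loss but is not designed for computation. We do not know whether a tractable prior that shares nodes across clusters does the same. As in the theorem of GG, the error variance is known and the fitted rank is fixed in advance. Exact rates under rank selection, or with polynomially growing rank, remain open.

## A Appendix

Tensors carry the Euclidean norm of their entries, and $\|\cdot\|_{op}$ is the operator norm. For a compactly supported signed measure $G$, put
$$M_\ell(G)=\int\beta^{\otimes\ell}dG,\qquad\|G\|_*^2=\sum_{\ell\ge0}\frac{3^\ell}{\ell!}\|M_\ell(G)\|^2 .$$
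This is a Hilbert norm. For $\beta,\tilde\beta$ in a ball of fixed radius,
$$\|\delta_\beta\|_*\le C,\qquad\|\delta_\beta-\delta_{\tilde\beta}\|_*\le C\|\beta-\tilde\beta\|.$$
Also $\|\beta(U)-\beta(\tilde U)\|\le(\|U\|+\|\tilde U\|)\|U-\tilde U\|$. We use four standard facts.

* **(F1)** If $F=\sum_\ell F_\ell$ is the decomposition of $F\in L^2(\phi)$ by Hermite degree, then $\|F\|_4^2\le\sum_\ell3^\ell\|F_\ell\|_2^2$ (Nelson, 1973).
* **(F2)** If $F$ is a function of independent variables and $F_J$ does not depend on the $J$th, then $\mathrm{Var}\,F\le\sum_JE(F-F_J)^2$ (the Efron–Stein inequality; Boucheron et al., 2013, Chapter 3).
* **(F3)** If a convex set of densities is at Hellinger distance at least $d$ from a given density, some test between them based on $n$ observations has both error probabilities at most $e^{-nd^2/2}$ (Le Cam and Birgé; see Ghosal and van der Vaart, 2017, Appendix D).
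* **(F4)** A $k\times k$ standard Gaussian matrix has operator norm above $2\sqrt k+a$ with probability at most $e^{-a^2/2}$ (Davidson and Szarek, 2001).

When $r=r_H\le1$, define
$$K_*=\min(H,1/r),\qquad m_*=\min\big\{p,\ \max\big(r^{-1/3},1/(K_*r)\big)\big\}.$$
Then $K_*m_*=\min\{Hp,\ p/r,\ \max(1/r,Hr^{-1/3}),\ r^{-4/3}\}$. Each entry is nonincreasing in $r$, and equating it to $r/\Delta$ gives the corresponding entry of (1). Hence
$$nr=K_*m_*\Lambda.\tag{2}$$

**Lemma A.1.** *Let $G'$ be a distribution on the centered ball of radius $A$.*

*(a) If $G$ is a distribution on the same ball, then*
$$\chi^2(f_G,f_{G'}):=\iint\frac{(f_G-f_{G'})^2}{f_{G'}}\,dy\,d\nu\le e^{3A^2/2}\|G-G'\|_*^2.$$

*(b) If $G$ is a distribution on the centered ball of radius $B\ge1$ and $d=\mathcal D(f_G,f_{G'})$, then*
$$\|M_\ell(G-G')\|\le C_{\ell,A}\,d\,(1+dB^{2\ell})^{1/2}.$$

**Proof.** (a) Fix $x$ and put
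$$F=\frac{f_G-f_{G'}}{\phi}=\int e^{xy'\beta-x^2\|\beta\|^2/2}\,d(G-G').$$
Its Hermite components satisfy $\|F_\ell\|_2^2=x^{2\ell}\|M_\ell(G-G')\|^2/\ell!$. Jensen's inequality gives $f_{G'}/\phi\ge\exp\{xy'M_1(G')-A^2/2\}$. By Cauchy–Schwarz, the inner integral is at most $e^{A^2/2}e^{A^2}\|F\|_4^2$. Now apply (F1).

(b) Choose $x$ with $|x|\ge x_0$ at which the two conditional densities, say $f_1$ and $f_2$, have Hellinger distance at most $d/\sqrt{\nu_0}$. For any function $S$, Cauchy–Schwarz gives
$$|E_{f_1}S-E_{f_2}S|\le Cd\,\{(E_{f_1}S^2)^{1/2}+(E_{f_2}S^2)^{1/2}\}.\tag{3}$$
Let $W$ be a symmetric tensor of order $\ell$ and norm one, and let $\xi\sim N(0,I_q)$. Let $F$ be the Hermite polynomial with $EF(a+\xi)=\langle W,a^{\otimes\ell}\rangle$ for all $a$. Its Hermite expansion in $\xi$ gives
$$EF(a+\xi)^2\le\sum_{j=0}^\ell\binom\ell j^2j!\,\|a\|^{2(\ell-j)}.$$
By (F1), $EF(a+\xi)^4\le C_\ell(1+\|a\|)^{4\ell}$. Taking $S=F^2$ in (3) yields $E_{f_1}F^2\le C_{\ell,A}(1+dB^{2\ell})$. Taking $S=F$ then bounds $x_0^\ell|\langle W,M_\ell(G-G')\rangle|$ as required. ∎

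**Lemma A.2.** *Let $G=\sum_hw_h\delta_{\beta(U_h)}$ be a finite mixture with $U_h\in\mathcal U_R$. Partition the nonzero rows of each $U_h$ into blocks, and define the mass of a block as the sum of its row norms. Among the blocks of $U_h$ with more than one row, let $a_h$ be the largest mass and $\sigma_h^2$ the sum of the squared masses (both zero if there are none). Then there are $\tilde U_h\in\mathcal U_R$, with one nonzero row per block, such that*
$$\Big\|\sum_hw_h\delta_{\beta(\tilde U_h)}-G\Big\|_*^2\le C\Big(\max_ha_h^2\sigma_h^2+\sum_hw_h^2\sigma_h^2\Big).$$

**Proof.** Consider one atom and drop the index $h$. Independently in each block $J$, of mass $a_J$, select a node $k_J$ with $P(k_J=k)=\|u_k\|/a_J$. Set $\tilde u_{k_J}=a_Ju_{k_J}/\|u_{k_J}\|$ and set all other rows to zero. Then $\tilde U\in\mathcal U_R$, $E\tilde U=U$ and $\|\tilde U-U\|\le2\sigma$. So $D=\beta(\tilde U)-\beta(U)$ satisfies $\|D\|\le4L\sigma$. We claim that
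$$\|ED^{\otimes j}\|\le C^ja\sigma\qquad(j\ge1).\tag{4}$$

For $j=1$, edges between different blocks are unbiased, and edges inside a block are deleted. Hence $\|ED\|^2\le\sum_{|J|>1}a_J^4\le a^2\sigma^2$.

For $j=2$, let $W$ be symmetric with zero diagonal and $\sum_{i<k}W_{ik}^2=1$. Put $F=\sum_{i<k}W_{ik}\tilde u_i'\tilde u_k$, and let $F_J$ be the same sum with block $J$ set to zero. Only blocks with $|J|>1$ are random, and for these
$$|F-F_J|\le a\sum_k|W_{k_Jk}|\,\|\tilde u_k\|\le aL\|W_{k_J\cdot}\|.$$
The nodes $k_J$ are distinct, so (F2) gives $\mathrm{Var}\,F\le2a^2L^2$. The covariance matrix $\Sigma$ of $D$ therefore satisfies
$$\|\Sigma\|^2\le\|\Sigma\|_{op}\,\mathrm{tr}\,\Sigma\le32L^4a^2\sigma^2.$$
Since $ED^{\otimes2}=\Sigma+(ED)^{\otimes2}$, this proves (4) for $j=2$. For $j\ge3$, use $\|D\|\le4L\sigma$ and $\sigma^2\le La\le L^2$.

Expanding $(\beta(U)+D)^{\otimes\ell}$ and using (4) gives $\|E\beta(\tilde U)^{\otimes\ell}-\beta(U)^{\otimes\ell}\|\le C^\ell a\sigma$. Thus
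$$\|E\delta_{\beta(\tilde U)}-\delta_{\beta(U)}\|_*\le Ca\sigma,\qquad\|\delta_{\beta(\tilde U)}-\delta_{\beta(U)}\|_*\le C\sigma.$$
Sample independently for different $h$. The bias–variance decomposition for $\|\cdot\|_*$ gives the stated bound in expectation, so some realization satisfies it. ∎

**Lemma A.3.** *Let $r=r_H\le1$ and $G_T\in\mathcal G_{H,R}$. There is a mixture $G^\circ$ of $K\le\min(H,\lceil1/r\rceil)$ atoms, with latent matrices in $\mathcal U_R$ of total size at most $7K_*m_*$, such that $\|G^\circ-G_T\|_*^2\le Cr$.*

**Proof.** If $H>1/r$, replace $G_T$ by the empirical measure of $\lceil1/r\rceil$ independent draws from it. The expected squared error is at most $Cr$. We may therefore start from $K\le\min(H,\lceil1/r\rceil)\le2K_*$ atoms with weights $w_h$. If $m_*=p$, we are done.

Otherwise put $s_h=\lceil r^{-1/3}+w_h/r\rceil$. Make each row of $U_h$ with norm at least $L/s_h$ a block of its own. Group the other nonzero rows successively, closing a block once its mass reaches $L/s_h$. This gives at most $s_h+1$ blocks, with $a_h\le2L/s_h$ and $\sigma_h^2\le2L^2/s_h$.

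By Lemma A.2, the squared error is at most $C(\max_hs_h^{-3}+\sum_hw_h^2/s_h)\le Cr$. The total size is at most $2K_*(r^{-1/3}+2)+1/r\le7K_*m_*$. ∎

From now on, write
$$Z=\int\prod_{i=1}^n\frac{f_G(y_i\mid x_i)}{f_T(y_i\mid x_i)}\,d\Pi(G),\qquad\rho_N=\sum_{h>N}\omega_h.$$
Put $H_F=H$ under $\Pi_F$ and $H_F=0$ under $\Pi_{DP}$. Under $\Pi_{DP}$ we have $E\rho_N=(1+1/\alpha)^{-N}$.

**Lemma A.4.** *Let $G_T\in\mathcal G_{\infty,R}$ and $G^\circ=\sum_{h\le K}w_h\delta_{\beta(U_h^\circ)}$, where the $U_h^\circ\in\mathcal U_R$ have total size $S$. Assume $K\le n$ and $SR\le n^2$. Under $\Pi_F$, assume also $K\le H\le n$. Then*
$$\log E_TZ^{-1}\le C\{n\|G^\circ-G_T\|_*^2+(S+K)\Lambda+H_F\log n\}.$$

**Proof.** Let $\mathcal B$ be the event that, for each $h\le K$, we have $\omega_h\ge(1-1/n)w_h$, the matrices $U_h$ and $U_h^\circ$ have the same set of nonzero rows, and their entries differ by at most $n^{-2}$.

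A given set of $s$ nonzero rows has prior probability
$$\frac{b\,s!}{(b+p-s)\cdots(b+p)}\ge(b+p)^{-s-1}\ge e^{-3(s+1)\Lambda}.$$
Given this set, the condition on the entries has probability at least $n^{-3sR}e^{-(L+1)^2/2}$.

Under $\Pi_F$, put $w_h=0$ for $h>K$ and require $\omega_h-(1-1/n)w_h\in[1/(4nH),1/(2nH)]$ for $h<H$. Then $\omega_H\ge(1-1/n)w_H+1/(2n)$. The volume of this box and the Dirichlet density on it are both at least $n^{-CH}$.

Under $\Pi_{DP}$, require $\omega_h-(1-1/n)w_h\in[0,1/(2nK)]$ for $h\le K$. Then $\rho_K\ge1/(2n)$. The density of $(\omega_1,\dots,\omega_K)$ is $\alpha^K\rho_K^{\alpha-1}/\prod_{h<K}\rho_h$, so this box has probability at least $n^{-CK}$.

In both cases, $-\log\Pi(\mathcal B)\le C\{(S+K)\Lambda+H_F\log n\}$.

On $\mathcal B$, the measure $G'=\sum_{h\le K}w_h\delta_{\beta(U_h)}$ satisfies $f_G\ge(1-1/n)f_{G'}$ and $\|G'-G^\circ\|_*\le C/n$. Its atoms have norm at most $(L+1)^2$. Since $(1-1/n)^n\ge1/4$, Jensen's inequality gives
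$$E_TZ^{-1}\le\frac4{\Pi(\mathcal B)}\sup_{\mathcal B}\{1+\chi^2(f_T,f_{G'})\}^n.$$
Apply Lemma A.1(a). ∎

For $U$ of size $s\ge2$, let $U_{(1)}$ and $U_{(2)}$ hold its first and its next $\lfloor s/2\rfloor$ nonzero rows. Put $\gamma(U)=\|U_{(1)}U_{(2)}'\|_{op}$, so that $\gamma(U)\le\|\beta(U)\|$.

**Lemma A.5.** *Under $\Pi_{DP}$, $\Pi\{s(U_h)=s\}\le e^{-s\Lambda}$ for all $s$. Under either prior, for $s\ge\max(16R,8^8)$,*
$$\Pi\{s(U_h)=s,\ \gamma(U_h)\le s^{3/4}\}\le s^{-sR/128}.$$

**Proof.** The first probability is at most $\binom psE\zeta_h^s\le(p/b)^s=e^{-s\Lambda}$.

For the second, condition on the set of nonzero rows and put $W_i=U_{(i)}'U_{(i)}$. Then $\gamma^{2R}\ge\det W_1\det W_2$. By Bartlett's decomposition, the right side is a product of $2R$ independent chi-square variables, each with at least $s/4$ degrees of freedom. For $a=\lfloor s/16\rfloor\ge s/32$ and $k\ge s/4$,
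$$E(\chi_k^2)^{-a}=\prod_{i=1}^a(k-2i)^{-1}\le(8/s)^a.$$
Markov's inequality bounds the probability by $(8s^{-1/4})^{2Ra}\le s^{-Ra/4}\le s^{-sR/128}$. ∎

### Proof of Theorem 3.2

Since $\mathcal D^2\le2$, we may assume $\bar t\le1$. Then $t\le1$ and $H_F\le n$. By (2) and Lemmas A.3 and A.4, there is $C_1\ge1$ such that
$$E_TZ^{-1}\le e^{\Omega},\qquad\Omega=C_1(nt+H_F\log n).$$
Here $\Lambda\le\Omega\le Cn\bar t$.

*The sieve.* Take $N=H$ under $\Pi_F$ and $N=\lceil4\Omega/\log(1+1/\alpha)\rceil$ under $\Pi_{DP}$. Then $N\le C\Omega$ and $\Pi(\rho_N>1/n)\le e^{-3\Omega}$. By a union bound, all entries of $U_1,\dots,U_N$ are at most $C\sqrt n$ in absolute value, except with probability $e^{-3\Omega}$.

In case 3, call $U_h$ *wild* if $s(U_h)>s_0$ and $\gamma(U_h)>s(U_h)^{3/4}$, and *tame* otherwise. In cases 1 and 2, call every atom tame. Except with probability $e^{-3\Omega}$, the tame atoms among the first $N$ have total size at most $S$, chosen as follows.

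1. Lemma A.5 gives $Ee^{\Lambda s(U_h)/2}\le2$. Take $S=2(N+3\Omega)/\Lambda$.
2. Take $S=Hp$.
3. With $\lambda=R\log(s_0)/256$, Lemma A.5 gives $E\exp[\lambda s(U_h)1\{s(U_h)>s_0,\ U_h\text{ tame}\}]\le2$. Take $S=Hs_0+(H+3\Omega)/\lambda$.

In each case $(S+1)\Lambda\le Cn\bar t$. Let $\mathcal M$ be the event that the bounds on $\rho_N$, on the entries and on the total size all hold. Then $\Pi(\mathcal M^c)\le3e^{-3\Omega}$.

*A net for the tame part.* Consider mixtures of total size at most $S$ with entries bounded by $C\sqrt n$. After merging the atoms of size zero, there are at most $(1+Sp)^S$ patterns of nonzero rows. Each has at most $SR+S+1\le Cn$ real parameters.

The $L^1(dy\,d\nu)$ distance between two mixtures is at most $\|w-\tilde w\|_1+\max_h\|\beta_h-\tilde\beta_h\|$. Rounding the parameters with mesh $cn^{-3}$ therefore gives an $L^1$ net of radius $1/n$. Its cardinality is at most $e^{C(S+1)\Lambda}\le e^{Cn\bar t}$.

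*Detecting wild atoms in case 3.* Let $\mathcal E$ be the event that $\|y_{I\times J}\|_{op}>x_0s^{3/4}/2$ for some $s>s_0$ and some disjoint node sets $I,J$ of size $\lfloor s/2\rfloor$. Take $C_0$ large. Then $L^2\le x_0s^{3/4}/4$. By (F4), the noise in one such block has operator norm above $x_0s^{3/4}/4$ with probability at most
$$e^{-x_0^2s^{3/2}/128}\le e^{-3s\Lambda}.$$
There are at most $p^s$ blocks for each $s$, so $P_T(\mathcal E)\le1/n$. On the other hand, an observation from a wild atom with $|x|\ge x_0$ lies in $\mathcal E$ with probability at least $1/2$.

*Tests.* Let $\epsilon^2=C_2\bar t$ with $C_2$ large, and consider $G\in\mathcal M$ with $\mathcal D(f_G,f_T)>\epsilon$.

If its wild atoms have total weight above $\epsilon^2/64$, its law lies in the convex set $\{P:P(\mathcal E)\ge\nu_0\epsilon^2/128\}$. This set is at Hellinger distance at least $c\epsilon$ from the truth.

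Otherwise, move the wild atoms and those with $h>N$ to zero. This shows that $f_G$ is within $L^1$ distance $\epsilon^2/32+3/n\le\epsilon^2/16$ of a net point, hence within Hellinger distance $\epsilon/4$ of it. The Hellinger ball of radius $\epsilon/4$ about that point is convex and at distance at least $\epsilon/2$ from the truth.

Let $\psi$ be the maximum of the tests that (F3) provides for these sets. Then $E_T\psi\le e^{Cn\bar t-cn\epsilon^2}$, and the type II error at each such $G$ is at most $e^{-cn\epsilon^2}$. By Fubini's theorem,
$$E_T\Pi\{\mathcal D>\epsilon\mid\mathcal Y_n\}\le E_T\psi+P_T(Z<e^{-2\Omega})+e^{2\Omega}\{\Pi(\mathcal M^c)+e^{-cn\epsilon^2}\}.\tag{5}$$
For large $C_2$, the right side is at most $6e^{-\Omega}\le6e^{-nt}$. ∎

### Proof of Theorem 3.1

Write $r=r_H$. For large $n$ we have $\Lambda\le CR\log n$, $r\le n^{-2/5}$ and $n^c\le m_*\le n$. If $H\le\sqrt n$, then
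$$nr\ge H\sqrt{m_*}.\tag{6}$$
Indeed, (2) gives $nr=Hm_*\Lambda$ when $K_*=H$, and $(nr)^2=nm_*\Lambda$ when $K_*=1/r$.

Part (a) follows from Theorem 3.2 with $t=r$. For $\Pi_{DP}$ use case 1. For $\Pi_F$ use case 3 with $s_0=m_*^{1/4}$, together with (6). We now prove (b).

**Step 1: the true distribution.** Let $\tau\in(0,1)$ be a constant, to be fixed in Step 5. Other constants will not depend on $\tau$, although the threshold for $n$ may. Put
$$K=\lfloor K_*\rfloor,\qquad m=\lfloor m_*/4\rfloor,\qquad m_0=\lceil m^{1/5}\rceil,\qquad d=\sqrt{\tau r},$$
and define $\eta>0$ by
$$m\eta^2\max(\eta^2,1/K)=d^2.\tag{7}$$
If $m\le r^{-1/3}$, then $(m\eta)^4\le m^3d^2\le1$. Otherwise $m\le1/(Kr)$, and $(m\eta)^2\le mKd^2\le1$. Thus
$$m\eta\le1,\qquad d\le\sqrt m\,\eta,\qquad d\sqrt K\le1.$$

Let $g=\lceil2/\kappa\rceil$. Choose disjointly a hub node, a set $I_0$ of $m_0$ nodes, a set $I_1$ of $m$ nodes, and $g$ groups of $\lceil K^{1/g}\rceil$ nodes each. There is room because $m\le p/4$ and $K^{1/g}\le n^{\kappa/2}$. Give each $i\le K$ a distinct label $(k_1(i),\dots,k_g(i))$, consisting of one node from each group.

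The $i$th true atom has weight $1/K$ and rank one. Its latent value is $L/4$ at the hub and $Lv_k/4$ at any other node $k$, where
$$v_k=\begin{cases}1/m_0,&k\in I_0,\\ \eta,&k\in I_1,\\ 1/g,&k\in\{k_1(i),\dots,k_g(i)\},\\0,&\text{otherwise.}\end{cases}$$
Since $\|v\|_1\le3$, we have $G_T\in\mathcal G_{H,1}$.

For a general $\beta\in\mathbb R^q$, define
$$v_k=16L^{-2}\beta_{\mathrm{hub},k},\qquad z_i=g^g\prod_{l=1}^gv_{k_l(i)}\quad(i\le K),\qquad Q=\|z\|^2.$$
Then $Q\le C\|\beta\|^{2g}$. At the $i$th true atom, $v$ is the vector above and $z$ is the $i$th unit vector of $\mathbb R^K$.

**Step 2: moments of a nearby mixture.** Put $N=H$ under $\Pi_F$ and $N=n^2$ under $\Pi_{DP}$. Suppose that a draw $G$ satisfies
$$\rho_N\le n^{-2},\qquad\mathcal D(f_G,f_T)\le c_1d.\tag{8}$$
Let $B=C\sqrt{\log n}$ with $C$ large, and write $\beta_h=\beta(U_h)$. Let $w$ be the total weight of the atoms $h\le N$ with $\|\beta_h\|>B$.

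Consider the event that $|y'\beta_h|/\|\beta_h\|>x_0B/2$ for one of these atoms. Its probability is at most $n^{-2}$ under $f_T$ and at least $\nu_0w/2$ under $f_G$. Hence $\sqrt{\nu_0w/2}\le c_1d+1/n$.

Move these atoms, and those with $h>N$, to zero. Call the result $\bar G$, with expectation $\bar E$. Since $1/n=o(d)$, we have $\mathcal D(f_{\bar G},f_T)\le Cc_1d$. Also $dB^{8g}\to0$. By Lemma A.1(b), we can fix $c_1$ so small that
$$\Big\|\int v^{\otimes\ell}\,d(\bar G-G_T)\Big\|\le d/12\qquad(\ell\le4g).\tag{9}$$
We can also arrange the same bound for the arrays $z^{\otimes2}$, $z^{\otimes4}$ and $(v_kzz')_{k\in I_1}$, which are constant multiples of subarrays of these tensors.

For $I\in\{I_0,I_1\}$, the vector $v_I$ equals a fixed $v_I^*$ under $G_T$, with $\|v_I^*\|\le1$. So (9) gives
$$\|\bar E(v_I-v_I^*)(v_I-v_I^*)'\|\le d/4.\tag{10}$$

Write $s_h=s(U_h)$. Call atom $h$ *large* if $h\le N$, $\|\beta_h\|\le B$ and $s_h\ge m_0/2$. Call the other atoms of $\bar G$ *small*. At a small atom, $v$ has fewer than $m_0/2$ nonzero entries, so $\|v_{I_0}-v_{I_0}^*\|^2\ge1/(2m_0)$. Taking the trace in (10) gives
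$$\bar G(\text{small atoms})\le m_0^{3/2}d.\tag{11}$$

**Step 3: a nearby mixture has many active nodes.** We show that (8) implies
$$\sum_{h\text{ large}}s_h\ge Km/256.\tag{12}$$

*Case $\eta^2\le1/K$.* Here $d\sqrt{Km}=m\eta$. For $k\in I_1$, let $n_k$ be the number of large atoms with $v_k\ne0$. Let $P_k$ be the projection in $\mathbb R^K$ onto the orthogonal complement of their vectors $z$. Then $\mathrm{tr}\,P_k\ge K-n_k$.

Under $G_T$, the mean of $v_kzz'$ is $\eta/K$ times the identity. By (9) and Cauchy–Schwarz,
$$\sum_{k\in I_1}\bar E\big(v_k\|P_kz\|^2\big)\ge\frac\eta K\sum_{k\in I_1}(K-n_k)-\frac{d\sqrt{Km}}{12}=\frac{11}{12}m\eta-\frac\eta K\sum_{k\in I_1}n_k.$$
Only small atoms contribute to the left side, and they have $\|v\|_1\le C\sqrt{m_0}\,B$. By (11), the left side is at most
$$Cm_0^2\,dB^{2g+1}\le Cm^{9/10}\eta B^{2g+1}=o(m\eta).$$
Thus $\sum_kn_k\ge Km/2$, which implies (12).

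*Case $\eta^2>1/K$.* Here $d=\sqrt m\,\eta^2\le m^{-3/2}$. Put $X=\sum_{k\in I_1}v_k$ and $V=\|v_{I_1}\|^2$. From (9) and (10),
$$\bar E(X-m\eta)^2\le md/4,\qquad\bar EV\le2m\eta^2,\qquad\bar EQ\ge11/12.$$
Call an atom *good* if it is large and has $X\ge m\eta/2$. By Markov's inequality and (11), the other atoms have total weight at most $2m^{-1/2}$. Since $Q\le CB^{2g}$, it follows that
$$\sum_{\text{good}}\omega_hQ_h\ge1/2,$$
where a subscript $h$ denotes the value at atom $h$.

At a good atom, Cauchy–Schwarz gives $s_hV_h\ge X_h^2\ge m^2\eta^2/4$. Hence
$$\sum_{\text{good}}\omega_h/s_h\le8/m.$$

For $j=2,4$, expand $\|\bar Ez^{\otimes j}\|^2$ as a double sum over atoms. All terms are nonnegative, so keeping the diagonal and using (9) gives
$$\sum_{\text{good}}\omega_h^2Q_h^j\le\|\bar Ez^{\otimes j}\|^2\le(K^{-1/2}+d/12)^2\le4/K.$$
Since $2Q^3\le Q^2+Q^4$, we also have $\sum_{\text{good}}\omega_h^2Q_h^3\le4/K$. Hölder's inequality now yields
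$$\frac18\le\Big(\sum_{\text{good}}\omega_hQ_h\Big)^3\le\Big(\sum_{\text{good}}\omega_h^2Q_h^3\Big)\Big(\sum_{\text{good}}\frac{\omega_h}{s_h}\Big)\Big(\sum_{\text{good}}s_h\Big)\le\frac{32}{Km}\sum_{\text{good}}s_h.$$
This proves (12).

**Step 4: prior mass of the neighborhood.** Put $\lambda=R\log(m_0/2)/256$, so that $\lambda\ge c\Lambda$. For large $n$, we have $m_0/2\ge\max(16R,8^8)$, and every large atom has $\gamma(U_h)\le B\le s_h^{3/4}$. By Lemma A.5,
$$E\exp(\lambda s_h1\{h\text{ large}\})\le1+\sum_{s\ge m_0/2}e^{-\lambda s}\le1+n^{-2}.$$
The atoms are independent and $N\le n^2$, so (12) has prior probability at most $\exp(1-\lambda Km/256)$. Also $\Pi(\rho_N>n^{-2})\le e^{-n}$. By (2), there is $c_2>0$, independent of $\tau$, with
$$\Pi\{\mathcal D(f,f_T)\le c_1d\}\le e^{-c_2nr}.\tag{13}$$

**Step 5: a cheaper mixture.** Let $j=\lceil\tau^{-1/4}\rceil$. Apply Lemma A.2 to $G_T$, splitting $I_1$ into $\lceil m/j\rceil$ blocks of at most $j$ nodes and leaving all other nonzero rows as singletons. Then $a_h\le Cj\eta$ and $\sigma_h^2\le Cjm\eta^2$. By (7), the resulting $G^\circ$ satisfies
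$$\|G^\circ-G_T\|_*^2\le C(j^3m\eta^4+jm\eta^2/K)\le Cj^3\tau r.$$
For large $n$, its total size $S$ satisfies $S+K\le K(2+g+m_0+\lceil m/j\rceil)\le2Km/j$. Lemma A.4, (2) and (6) give
$$\log E_TZ^{-1}\le\{C\tau^{1/4}+o(1)\}\,nr.$$
Fix $\tau$ so that this is at most $c_2nr/4$ for large $n$. By Markov's inequality, Fubini's theorem and (13),
$$E_T\Pi\{\mathcal D\le c_1d\mid\mathcal Y_n\}\le P_T(Z<e^{-c_2nr/2})+e^{c_2nr/2}e^{-c_2nr}\le2e^{-c_2nr/4}.$$
Since $d^2=\tau r$, this is (b). ∎

### Proof of Theorem 3.3

(a) For $G\in\mathcal G_{\infty,p}$, the tensor $(3^\ell/\ell!)^{1/2}M_\ell(G)$ lies in the $\ell_1$ ball of radius $b_\ell=(3^\ell/\ell!)^{1/2}L^{2\ell}$ in dimension $q^\ell$.

A point of this ball is the mean of a random vector that is either zero or $\pm b_\ell$ times a coordinate vector. Averaging $k$ independent copies shows that $(3q^\ell)^k$ Euclidean balls of squared radius $b_\ell^2/k$ cover the $\ell_1$ ball. Take $k=\lfloor b_\ell/t_0\rfloor$, and use the single center $0$ if $k=0$. In either case the squared radius is at most $2b_\ell t_0$.

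Take the product of these covers over $\ell\ge1$, and choose a member of $\mathcal G_{\infty,p}$ from each cell that contains one. Since $\sum_\ell\ell b_\ell<\infty$, this gives a $\|\cdot\|_*$ net of squared radius $Ct_0$ and log-cardinality at most $C\log p/t_0=Cnt_0$.

Let $\Pi$ be uniform on the net. Lemma A.1(a) gives $E_TZ^{-1}\le e^{\Omega}$ with $\Omega=Cnt_0$. Apply (F3) to each net point at distance above $\epsilon=\sqrt{C_2t_0}$ from $f_T$. Then (5), with $\Pi(\mathcal M^c)=0$, proves (a).

(b) For the upper bounds, use the posterior mean density in part (a), or in case 1 of Theorem 3.2 with $t=Hp\Delta$. The loss $\mathcal D^2$ is convex and bounded by 2, and $e^{-nt}\le Ct$ for both values of $t$.

For the first lower bound, put
$$K=\min(H,\lfloor\sqrt n\rfloor),\qquad m=\min(\lfloor p/4\rfloor,\lfloor\sqrt n/K\rfloor),\qquad\eta=c_3K/\sqrt n,$$
with $c_3\le1$ small. Use the construction of Step 1 above without $I_0$, giving atom $i$ the values $v_k=\varepsilon_{ik}\eta$ on $I_1$. Here $\varepsilon\in\{-1,1\}^{K\times m}$. Since $m\eta\le1$, each resulting $G_\varepsilon$ lies in $\mathcal G_{H,1}$.

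Under $G_\varepsilon$, the mean of $z_iv_k$ is $\varepsilon_{ik}\eta/K$. By Lemma A.1(b), the squared distance between two of these densities is at least $cc_3^2/n$ times the Hamming distance between their sign arrays. By Lemma A.1(a), changing one sign gives $\chi^2\le Cc_3^2/n$. Assouad's lemma (Tsybakov, 2009, Chapter 2) yields
$$\mathcal R\ge cKm/n\ge c\min(Hp/n,\ n^{-1/2}).$$

Finally, let $p\ge n$ and $k=\lceil1/t_0\rceil$. There are at least $e^{ck\log p}$ sets of $k$ non-hub nodes whose pairwise symmetric differences have size at least $k/2$ (Massart, 2007, Lemma 4.10). To each set attach the single rank-one atom with $v=c_4/k$ on that set and $v=0$ elsewhere.

By Lemma A.1(b), the pairwise squared distances are at least $cc_4^2/k$. The Kullback–Leibler divergences for $n$ observations are at most $Cc_4^2n/k\le Cc_4^2k\log p$. For small $c_4$, Fano's inequality gives $\mathcal R\ge c/k\ge ct_0$. ∎
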